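\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1_I}
\newcommand{\dee}{{\rm d}}
\DeclareMathOperator{\sign}{sign}

\title[$W^{1,\infty}$ descent and shapes with corners]{$W^{1,\infty}$ steepest descent can be slower than $H^1$ descent for shapes with corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the experiments of Deckelnick, Herbert and Hinze, steepest descent in the $W^{1,\infty}$ topology reduces the energy faster than $H^1$ descent and produces sharper corners. We ask whether these advantages persist as the number $k$ of iterations grows, and answer in the negative for their first test problem, whose solution is a square. On a class of initial shapes near the square, $H^1$ descent with their Armijo rule has energy error $O(k^{-3/2})$. On the same class and with the same rule, the worst-case error of $W^{1,\infty}$ descent is at least $c/k$. For a generic smooth initial shape, no $W^{1,\infty}$ iterate has a corner in the direction of a corner of the square. If the trial step is proportional to the norm of the shape derivative, then the generic error is not $O(k^{-a})$ for any $a>1$.
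\end{abstract}

\section{Introduction}
We consider descent methods for the problem
\[
\min \mathcal J(\Omega)=\frac12\int_\Omega|u_\Omega-z|^2\,\dee x,\qquad -\Delta u_\Omega=F,\quad u_\Omega\in H^1_0(\Omega),
\]
among planar star-shaped domains of prescribed area. Such a method requires a norm in which to measure perturbations of the radial function. The customary choice is the $H^1$ seminorm. Deckelnick, Herbert and Hinze \cite{DHH22} proposed the Lipschitz seminorm instead, and observed a quicker energy descent and better corners. Do these two advantages persist in function space as the number of iterations grows?

We study this question for the experiment in \cite[Section 4.1]{DHH22}, where
\begin{equation}\label{data}
F=0,\qquad z(x)=|x_1+x_2|+|x_1-x_2|,\qquad|\Omega|=\pi,
\end{equation}
and the optimal shape is a square. Let $E_k$ denote the energy error after $k$ steps. We treat two Armijo rules: the rule (R1) of \cite{DHH22}, which backtracks from a fixed step, and the rule (R2), which backtracks from a multiple of the norm of the derivative.

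In Section 2 we consider initial shapes of small energy error whose radial function has a derivative of bounded variation. On this class $H^1$ descent satisfies $E_k\le Ck^{-3/2}$ under either rule (Theorem \ref{thm:H1}). Under (R2), the worst-case error of $W^{1,p}$ descent is at least $ck^{-3p/(3p-2)}$, so that every $p>2$ is slower than $p=2$ (Proposition \ref{prop:p}). Section 3 contains the main result: the lower bound $c/k$ also holds for the $W^{1,\infty}$ method with its own rule (R1) (Theorem \ref{thm:main}). To guarantee an error $\epsilon$, this method therefore needs at least $c\epsilon^{-1}$ iterations, while $C\epsilon^{-2/3}$ suffice for the $H^1$ method. In Section 4 we show that the $W^{1,\infty}$ iterates from a generic smooth shape miss the corners at every step. Under (R2) this forces slow convergence along the individual trajectory (Theorem \ref{thm:generic}).

A heuristic explains the exponents. An error of slope one and width $\ell$, such as a blunted corner, carries energy $\ell^3$. The dual norm $d$ of the derivative is of order $\ell^3$ in the Lipschitz topology and $\ell^{5/2}$ in the $H^1$ topology. A step in a direction $g$ gains about $d^2/\|g\|_{L^2}^2$. If $\|g\|_{L^2}$ is of order one, removing the error takes $\ell^{-3}$ and $\ell^{-2}$ steps respectively. The difficulty with (R1) is that small directions allow long steps. We exclude them by following the iteration for $\ell^{-3}$ steps.

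Hilbert space methods in shape optimisation are surveyed in \cite{ADJ21}. The Lipschitz approach has been developed further in \cite{Her23,DHH23a}, and $p$-Laplace directions were studied in \cite{MKS21}. Most of the reported comparisons favour large $p$, although \cite[Section 5.1.2]{DHH23a} contains an example in which $p=2$ does better. The closest analytical results are \cite{DHH23b,DHH26}, set in the framework of vector fields. They show that the norm of the derivative tends to zero, and that subsequences of shapes converge under bounds on the deformations. They give no rates, and we know of no earlier lower bound for the method. The formula for the Lipschitz direction is taken from \cite{DHH22} and goes back to Ishii and Loreti \cite{IL05}. Our upper bound measures smoothness by spectral tails, as is done for ill-posed problems in \cite{AEH14,HW16}; see \cite{NS95} for steepest descent in that setting. The alternating directions of Section 3 are reminiscent of the classical zigzag of steepest descent \cite{Aka59}.

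\section{Analysis of a model problem}
Let $\T=\mathbb R/2\pi\mathbb Z$. We write $\|\cdot\|_p$ for the norm of $L^p(\T)$ and $\|\cdot\|=\|\cdot\|_2$. The notation $a\asymp b$ means $ca\le b\le Ca$ with positive constants $c,C$.

\subsection{Reformulation}
The admissible radial functions are
\[
\mathcal F:=\{f\in W^{1,\infty}(\T)\,|\,f>0,\ \|f\|^2=2\pi\},
\]
and $\N(w):=\sqrt{2\pi}\,w/\|w\|$ rescales a positive function to the prescribed area. The square of area $\pi$ has radial function
\[
f_*(\phi)=\frac{\sqrt\pi}{2\max(|\cos\phi|,|\sin\phi|)}.
\]
At the four \emph{corner angles} $\pm\frac\pi4,\pm\frac{3\pi}4$, the derivative $f_*'$ jumps from $\sqrt{\pi/2}$ to $-\sqrt{\pi/2}$. For the data \eqref{data} we have $u_\Omega=0$ and $z=\sqrt\pi|x|/f_*$, so the energy is $J(f)=\frac\pi8\int f^4f_*^{-2}$. We work with
\[
E(f):=\frac{J(f)-J(f_*)}{\pi}=\frac18\int\frac{(f^2-f_*^2)^2}{f_*^2},\qquad f\in\mathcal F .
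\]
For a positive function $w$ let
\[
\lambda(w):=\frac{\int w^3f_*^{-2}}{\int w},\qquad q(w):=\frac w2\Bigl(\frac{w^2}{f_*^2}-\lambda(w)\Bigr).
\]
Then $\int q(w)=0$ and $q(cw)=c^3q(w)$ for $c>0$. On perturbations with $\int fv=0$, the derivative of $E$ at $f$ is $v\mapsto\int q(f)v$.

\begin{lemma}\label{lem:basic}
There is $\delta_0>0$ such that the following hold for $f\in\mathcal F$.

(i) $\|f-f_*\|^2\le8E(f)$. If $\|f-f_*\|_\infty\le\delta_0$, then $|\lambda(f)-1|\le C\|f-f_*\|$ and $E(f)\asymp\|f-f_*\|^2\asymp\|q(f)\|^2$.

(ii) If $\int fv=0$, $f+v>0$ and $\mu:=\|v\|^2/2\pi$, then
\begin{equation}\label{expand}
(1+\mu)^2\bigl(E(\N(f+v))-E(f)\bigr)=\int q(f)v+\frac12\int\omega v^2,
\end{equation}
where $\omega=\frac14\bigl((6f^2+4fv+v^2)f_*^{-2}-(1+\frac4\pi E(f))(2+\mu)\bigr)$. If $\|f-f_*\|_\infty\le\delta_0$ and $\|v\|_\infty\le\frac\pi{16}$, then $f+v>0$, $\frac12\le\omega\le2$ and $|\omega-1|\le C(\|f-f_*\|_\infty+\|v\|_\infty)$.

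(iii) If $w$ and $w+v$ are positive, then
\begin{equation}\label{incr}
q(w+v)-q(w)=v+mv-\theta(w+v),
\end{equation}
where
\[
m=\frac{3w^2+3wv+v^2}{2f_*^2}-\frac{\lambda(w)}2-1,\qquad
\theta=\frac{\lambda(w+v)-\lambda(w)}2=\frac{\int(v+mv)}{\int(w+v)}.
\]
For bounded $w,v$ we have $|m|\le C(|w-f_*|+|\lambda(w)-1|+|v|)$ pointwise.
\end{lemma}
\begin{proof}
(i) Let $y=f/f_*$. Then $8E=\int(f-f_*)^2(1+y)^2$ and $\lambda-1=\int f(y^2-1)/\int f$. Since $\int f_*^2(y^2-1)=0$,
\[
4\|q\|^2=\int f^2(y^2-\lambda)^2\asymp\int f_*^2(y^2-\lambda)^2=8E+2\pi(\lambda-1)^2 .
\]
(ii) Let $Q(w)=\int w^4f_*^{-2}$, so that $Q(f)=2\pi+8E(f)$. The left-hand side of \eqref{expand} equals $\frac18\bigl(Q(f+v)-(1+\mu)^2Q(f)\bigr)$, and we expand. For $f=f_*$ and $\|v\|_\infty\le\frac\pi{16}$ we have $|v|/f_*<0.23$, and hence $0.7<\omega<1.3$. The bounds follow by continuity.

(iii) Expand $q(w+v)$ and use that both $q(w)$ and $q(w+v)$ have mean zero.
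\end{proof}

\subsection{The descent methods}
Let $2\le p\le\infty$ and $f\in\mathcal F$. A direction of steepest descent $g$ minimises $\int q(f)v$ subject to $\int fv=0$ and $\|v'\|_p\le1$. We denote the minimum by $-d$. Since $g$ has a zero, $\|g\|_\infty\le\pi$. For $p=2$,
\[
d^2=\int q\,Aq,\qquad g=-Aq/d+\mbox{const},
\]
where $A$ is the inverse of $-\dee^2/\dee\phi^2$ on functions of mean zero.

For $p=\infty$, let $G=G(f)$ be the primitive of $q(f)$ with median zero, that is, $|\{G\ge0\}|\ge\pi$ and $|\{G\le0\}|\ge\pi$. The median of a continuous function on $\T$ is unique and is $1$-Lipschitz with respect to the maximum norm. From $\int qv=-\int Gv'$ we obtain
\begin{equation}\label{dir}
d=\int|G|,\qquad g'=\sign G\quad\mbox{on }\{G\ne0\}.
\end{equation}
On $\{G=0\}$ we take $g'$ to be the constant which makes $g$ periodic, as in \cite[Section 2.4]{DHH22}.

Fix $\gamma\in(0,1)$ and $\kappa>0$. Given $f_k$, with associated $g_k$, $d_k$ and $E_k=E(f_k)$, we set $f_{k+1}=\N(f_k+t_kg_k)$. Here $t_k$ is the largest trial step $\sigma$ such that
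\begin{equation}\label{armijo}
f_k+\sigma g_k>0\quad\mbox{and}\quad E(\N(f_k+\sigma g_k))<E_k-\gamma\sigma d_k .
\end{equation}
The trial steps are
\[
\mbox{(R1)}\quad\sigma\in\{\tfrac1{16},\tfrac1{32},\dots\}\qquad\mbox{or}\qquad\mbox{(R2)}\quad\sigma\in\{\kappa d_k,\tfrac12\kappa d_k,\dots\}.
\]
If $d_k=0$, then $f_k=f_*$ and the sequence remains constant. Rule (R1) with $\gamma=10^{-5}$ is Algorithm 1 of \cite{DHH22}, without discretisation or stopping thresholds. Rule (R2) is backtracking along the minimiser of $\frac12\|v'\|_p^2+\int qv$, which is the unnormalised steepest descent direction of \cite[Section 9.4]{BV04}.

It is convenient to separate the rescaling from the steps. If $f_0=\rho_0w_0$ with $\rho_0>0$, then $f_k=\rho_kw_k$, where
\begin{equation}\label{unscaled}
w_{k+1}=w_k+\tau_kg_k,\qquad\tau_k=\frac{t_k}{\rho_k},\qquad\rho_{k+1}=\rho_k\Bigl(1+\frac{t_k^2\|g_k\|^2}{2\pi}\Bigr)^{-1/2}.
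\end{equation}
Under (R2) we have $t_j^2\le\kappa t_jd_j$, so that \eqref{armijo} gives
\begin{equation}\label{length}
\sum_{j\ge k}t_j^2\le\frac\kappa\gamma E_k,\qquad\sum_{j=k}^{k+n-1}t_j\le\Bigl(\frac\kappa\gamma\,nE_k\Bigr)^{1/2}.
\end{equation}
We compare the methods on the classes
\[
\mathcal K(R,\varepsilon):=\{f\in\mathcal F\,|\,f'\mbox{ has total variation at most }R,\ E(f)\le\varepsilon\}.
\]

\subsection{Convergence rate of the $H^1$ method}
Let $\Pi_n$ be the projection onto the Fourier modes of order at least $n$, and set
\[
[u]:=\sup_{n\ge1}n^{3/2}\|\Pi_nu\|,\qquad\|u\|_X:=\|u\|+[u].
\]
This is a norm on the Besov space $X=B^{3/2}_{2,\infty}(\T)\subset H^1(\T)$. If $u'$ has bounded variation, then the Fourier coefficients of $u$ are $O(n^{-2})$, so $u\in X$. In particular $f_*$ and $1/f_*$ belong to $X$.

\begin{lemma}\label{lem:X}
(i) $\|uv\|_X\le C(\|u\|_\infty\|v\|_X+\|u\|_X\|v\|_\infty)$ and $\|u\|_\infty^2\le C\|u\|\|u\|_X$.

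(ii) If $\int q=0$ and $d^2=\int q\,Aq$, then $\|q\|\le Cd^{3/5}[q]^{2/5}$ and $[Aq]^2\le d\|q\|$.

(iii) If, in addition, $s>0$ and $s\|Aq\|^2\le2d^2$, then $[q-sAq]\le[q]$.
\end{lemma}
\begin{proof}
(i) These estimates are standard. Let $u_n,v_n$ be the de la Vall\'ee Poussin means of degree less than $2n$. From $uv-u_nv_n=(u-u_n)v+u_n(v-v_n)$ we get
\[
\|\Pi_{4n}(uv)\|\le\|\Pi_nu\|\|v\|_\infty+3\|u\|_\infty\|\Pi_nv\|,
\]
which gives the first. The second follows from $\|u\|_\infty^2\le C\|u\|\|u\|_{H^1}$.

(ii) Optimise $\|q\|^2\le n^2d^2+n^{-3}[q]^2$ over $n$, noting that $d\le[q]$. Moreover, $n^3\|\Pi_nAq\|^2\le\|A^{1/4}q\|^2\le d\|q\|$.

(iii) The hypothesis says that $\|q-sAq\|\le\|q\|$. The mode of order $j$ is multiplied by $1-s/j^2$. If $s\le2n^2$, no mode of order at least $n$ grows. If $s>2n^2$, no mode of order less than $n$ shrinks, while the total norm does not grow. In both cases $\|\Pi_n(q-sAq)\|\le\|\Pi_nq\|$.
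\end{proof}

\begin{theorem}\label{thm:H1}
For every $R>0$ there are $\varepsilon,C>0$ such that, for $p=2$, either rule, and every $f_0\in\mathcal K(R,\varepsilon)$,
\[
E_k\le Ck^{-3/2},\qquad k\ge1.
\]
\end{theorem}
\begin{proof}
Let $q_j=q(f_j)$. There is $R_1=R_1(R)$ with $[q_0]\le R_1-1$. We fix a small $\delta\le\delta_0$, depending only on $\gamma$, and show by induction that
\begin{equation}\label{boot}
[q_j]\le R_1,\qquad\|f_j-f_*\|_\infty\le\delta .
\end{equation}
Constants may depend on $R,\gamma,\kappa$, but not on $j$ or $\varepsilon$. The case $j=0$ holds for small $\varepsilon$, since $\|f_0-f_*\|_\infty\le C\varepsilon^{1/4}$.

Assume \eqref{boot} for $j\le k$. Each iterate belongs to $X$, and $y=f_j/f_*$ satisfies
\[
2q_j/f_*=(3-\lambda)(y-1)+3(y-1)^2+(y-1)^3+1-\lambda,\qquad\lambda=\lambda(f_j).
\]
For small $\delta$, Lemma \ref{lem:X}(i) allows us to absorb the quadratic and cubic terms. Hence $\|f_j\|_X\le C$. Lemmas \ref{lem:basic}(i) and \ref{lem:X}(ii) give
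\begin{equation}\label{loj}
d_j\ge c\|q_j\|^{5/3}\ge cE_j^{5/6}.
\end{equation}
By \eqref{armijo} we then have $t_j\le C(E_j-E_{j+1})E_j^{-5/6}\le C(E_j^{1/6}-E_{j+1}^{1/6})$. Therefore
\begin{equation}\label{short}
t_j\le C\|q_j\|^{1/3},\qquad\sum_{j\le k}t_j\le C\varepsilon^{1/6}.
\end{equation}

We drop the index $j$ and write $v=tg=-sAq+\mbox{const}$, where $s=t/d$. For small $\delta$ and $\varepsilon$ we have $\omega\ge1-\gamma$ in \eqref{expand}. Together with \eqref{armijo} this yields $\|v\|^2\le2td$. Since $s\|Aq\|\le\|v\|$, Lemma \ref{lem:X}(iii) applies, and $[q+v]\le[q]$.

It remains to estimate the other terms of \eqref{incr}. By Lemma \ref{lem:X}, \eqref{loj} and \eqref{short},
\[
\|v\|_\infty\le\pi t,\qquad\|v\|_X\le Ct(\|q\|/d)^{1/2}\le Ct\|q\|^{-1/3}\le C.
\]
Since $\|f-f_*\|_\infty\le C\|q\|^{1/2}$, we also have $\|m\|_\infty\le C\|q\|^{1/3}$ and $\|m\|_X\le C$. Thus $\|mv\|_X+|\theta|\le Ct$. The rescaling factor is at most one, so
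\[
[q_{j+1}]\le[q(f_j+v)]\le[q_j]+Ct_j .
\]
In addition $\|f_{j+1}-f_j\|_\infty\le Ct_j$. Summing and using \eqref{short} gives \eqref{boot} for $k+1$, provided that $\varepsilon$ is small.

Finally, \eqref{expand} with $\omega\le2$ shows that every $\sigma\le cd_k$ satisfies \eqref{armijo}. Under either rule we therefore have $t_k\ge cd_k$, and $E_k-E_{k+1}\ge cE_k^{5/3}$ by \eqref{loj}. Unless $E_{k+1}=0$, this implies $E_{k+1}^{-2/3}-E_k^{-2/3}\ge c$, and the result follows.
\end{proof}

\subsection{A lower bound for the rule (R2)}
Under (R2), a lower bound follows from \eqref{length}, because a local error cannot be removed by a short path.

\begin{proposition}\label{prop:p}
Let $2\le p\le\infty$ and $a=3p/(3p-2)$, with $a=1$ for $p=\infty$. There are $R,c,C>0$ such that for every $K\ge1$ there is $f_0\in\mathcal K(R,CK^{-a})$ for which rule (R2) gives $E_K\ge cK^{-a}$.
\end{proposition}
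\begin{proof}
Fix $\psi\in C_c^\infty(-1,2)$ with $\psi(x)=x$ on $[0,1]$. For small $\delta>0$ define $\ell$ by $K\ell^3=\delta^2\ell^{2/p}$, so that $\ell^3=(\delta^2/K)^a$. Let $w_0=f_*+\ell\psi(\phi/\ell)$ and $f_0=\N(w_0)$. The variation of $f_0'$ is bounded independently of $\ell$, and $E_0\le C\ell^3$. By \eqref{unscaled} and \eqref{length},
\[
\rho_K=1+O(\ell^2),\qquad\|w_K'-w_0'\|_p\le C\delta\ell^{1/p}.
\]
H\"older's inequality gives $f_K(\phi)-f_*(\phi)=\mbox{const}+\phi+O(\delta\ell+\ell^3)$ on $[0,\ell]$. For small $\delta$ we conclude that $8E_K\ge\|f_K-f_*\|^2\ge c\ell^3$.
\end{proof}

\section{The Lipschitz method with normalised directions}
Under (R1) the estimate \eqref{length} is not available. The lower bound nevertheless holds.

\begin{theorem}\label{thm:main}
Let $p=\infty$, $\gamma\in(0,1)$, and use rule (R1). There are $R,c,C>0$ such that for every sufficiently large $K$ there is $f_0\in\mathcal K(R,C/K)$, having the symmetries of the square, for which
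\[
E_K\ge\tfrac12E_0\ge c/K .
\]
\end{theorem}

The initial shape has a small defect at each corner. We shall show that, away from the defects, the directions alternate between two fixed functions. This keeps the Armijo step at a constant value of order $1/K$.

\subsection{Construction of the initial shape}
All functions in this section have the symmetries of the square. We describe them by $x=\phi-\frac\pi4\in[0,L]$, where $L=\frac\pi4$, and integrals without limits are taken over $(0,L)$. On this interval $f_*=\frac{\sqrt\pi}2\sec(L-x)$ is smooth. For a symmetric $w$, the function $G(w)$ is odd about both end points. Hence $G(x)=\int_0^xq$, $G(L)=0$ and $g'=\sign G$, and the iteration preserves the symmetries.

Let $\bar g$ be the affine function with $\bar g'=-1$ and $\int f_*\bar g=0$. Define
\[
\nu:=\frac{\int\bar g}{\int f_*},\qquad\Gamma(x):=\int_0^x(\bar g-\nu f_*).
\]
If $\bar f$ is the mean of $f_*$, then $\nu\bar f^2L=\int(x-\frac L2)(f_*-\bar f)$. This is at most $\|f_*'\|_\infty L^3/12$ in modulus. Since $\|f_*'\|_\infty^2=2\min f_*^2$, we obtain $|\nu f_*'|\le L^2/6<\frac18$. Thus
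\begin{equation}\label{Gamma}
\Gamma(0)=\Gamma(L)=0,\qquad-\Gamma''=1+\nu f_*'\in[\tfrac78,\tfrac98],\qquad\int\Gamma=\int\bar g^2,
\end{equation}
where the last identity follows from an integration by parts. In particular, $\Gamma\asymp x(L-x)$.

Fix a function $h$ which is smooth on $[0,35]$, equals $(35-x)^2$ on $[34,35]$ and vanishes on $[35,\infty)$. We require its zeros in $[0,34]$ to be exactly $0,21,33$, with
\[
h'(0)=1,\qquad h'(21)=-1,\qquad h'(33)=1.
\]
Fix also a smooth function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Given a small $t=2^{-n}$, define $\ell$ by
\begin{equation}\label{ell}
\ell^3\int_0^{35}|h|=\Bigl(\frac3{4(1-\gamma)}-\frac12\Bigr)t\int\bar g^2,
\end{equation}
so that $t\asymp\ell^3$, and set
\[
G_0(x):=\ell^2h(x/\ell)-\frac t2\Gamma(x)+\frac t2\,\Gamma(36\ell)\,\chi(x/\ell)\,\frac{L-x}{L-36\ell}.
\]
This function vanishes at $0$, $36\ell$ and $L$. Its last term is $O(t\ell)$, and $q_0:=G_0'=\ell h'(x/\ell)+O(t)$.

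Let $w_0=f_*Y(q_0/f_*)$, where $Y$ is the inverse of $y\mapsto\frac12(y^3-y)$ near $y=1$. Since $\int q_0=0$, we have $\lambda(w_0)=1$ and $q(w_0)=q_0$. With $I:=[0,37\ell]$,
\begin{equation}\label{w0}
|w_0-f_*|\le C(\ell\one+t),\qquad(w_0-f_*)'=q_0'\,(1+O(|q_0|))+O(q_0^2).
\end{equation}
We start from $f_0=\N(w_0)$. The variation of $f_0'$ is bounded independently of $t$, and $E_0\asymp\|q_0\|^2\asymp t$ by Lemma \ref{lem:basic}(i).

\subsection{Following the iteration}
We use \eqref{unscaled} and write $\lambda_k,q_k,G_k$ for $\lambda(w_k),q(w_k),G(w_k)$. We shall choose a large $\Lambda$ and a small $\varepsilon$, put $T=\varepsilon/\Lambda^2$, and take $t$ so small that $\ell\le T$. All constants $c,C$, including those in $O(\cdot)$, depend only on $\gamma,h,\chi$. In particular they do not depend on $\Lambda$.

For even $k$ with $kt\le T$, consider the property
\begin{equation}\label{P1}
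t_j=t\ \ (j<k),\qquad|w_k-w_0|\le\Lambda^2kt\,(\ell\one+t),\qquad|\lambda_k-1|\le\Lambda^2kt^2.
\end{equation}
It implies $\rho_k=1+O(\ell^2)$ and $|w_k-f_*|\le C(\ell\one+t)$. It also implies $|q_k-q_0|\le C\varepsilon(\ell\one+t)$, and integration from $L$ gives
\begin{equation}\label{Gclose}
|G_k-G_0|\le C\varepsilon(\ell^2\one+t).
\end{equation}
Hence $x\mapsto\ell^{-2}G_k(\ell x)$ lies within $C\varepsilon$ of $h$ in $C^1([0,37])$. On $(0,34\ell]$ the function $G_k$ therefore has the signs $+,-,+$, with exactly two zeros
\[
x_k=(21+O(\varepsilon))\ell,\qquad y_k=(33+O(\varepsilon))\ell .
\]
We define
\[
\beta_k:=\sqrt{2(y_k^2-x_k^2)},\qquad\eta_k:=\beta_k-\Lambda\ell^2,\qquad\xi_k:=\beta_k+\Lambda\ell^2.
\]
All three numbers are $(36+O(\varepsilon))\ell$. The point $\beta_k$ is where a third zero must lie if two successive steps are to cancel outside $I$. We consider two further properties. The first is that, on $(34\ell,L)$, there is a function $V_k$ with
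\begin{equation}\label{P2}
|w_k'-w_0'-V_k|\le\Lambda^2kt^2,\qquad0\le V_k\le2kt,\qquad V_k=0\mbox{ on }(\xi_k,L).
\end{equation}
The second is
\begin{equation}\label{P3}
G_k(\eta_k)>0>G_k(\xi_k).
\end{equation}

\begin{lemma}\label{lem:track}
If $\Lambda$ is large and $\varepsilon$ is small, then \eqref{P1}, \eqref{P2} and \eqref{P3} hold for all even $k$ with $kt\le T$. For such $k$ we also have $d_j\le Ct$ for all $j<k$.
\end{lemma}
\begin{proof}
We assume the three properties for an even $k$ with $(k+2)t\le T$ and prove them for $k+2$. The case $k=0$ is checked in Step 1.

\emph{Step 1: the sign of $G_k$.} Write $q_j=a_ju_j$, where
\[
u_j:=w_j-\sqrt{\lambda_j}f_*,\qquad a_j:=\frac{w_j(w_j+\sqrt{\lambda_j}f_*)}{2f_*^2}.
\]
Then $a_k=1+O(\ell)$. As a function of the variable $\int_0^xa_j$, the function $G_j$ has first derivative $u_j$ and second derivative $u_j'/a_j$. By \eqref{w0}, \eqref{P1} and \eqref{P2}, we have $u_k'\ge1$ on $(34\ell,35\ell)$, while
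\begin{equation}\label{uprime}
u_k'=-\tfrac t2\Gamma''+V_k+O(\varepsilon t)\ge\tfrac t3\qquad\mbox{on }(35\ell,L).
\end{equation}
Thus, in this variable, $G_k$ has second derivative at least $t/4$ on $[34\ell,L]$.

For $k=0$, properties \eqref{P1} and \eqref{P2} hold with $V_0=0$. Since $G_0=\ell^2h(x/\ell)+O(t\ell)$ on $I$, we have $\beta_0=36\ell+O(t)$, and so $\eta_0<36\ell<\xi_0$. Convexity and $G_0(36\ell)=G_0(L)=0$ now give \eqref{P3}.

For general $k$, convexity, $G_k(L)=0$ and \eqref{P3} show that $G_k$ has exactly one zero $b_k$ in $[34\ell,L)$. It lies in $(\eta_k,\xi_k)$, and $G_k$ changes sign there from $+$ to $-$. Comparison with a parabola gives
\begin{equation}\label{slope}
G_k(\eta_k)\ge ct(b_k-\eta_k),\qquad G_k(\xi_k)\le-ct(\xi_k-b_k).
\end{equation}
Integrating \eqref{uprime} from $L$, where $u_k=O(t)$, we also obtain
\begin{equation}\label{qsmall}
|q_k|\le C(t+T\Lambda\ell^2)\le C\ell^2\qquad\mbox{on }[\eta_k,L].
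\end{equation}

\emph{Step 2: the step size.} We have $g_k'=-1$ outside $I$. Together with $\int w_kg_k=0$ this yields $g_k=\bar g+O(\ell\one+\ell^2)$. By \eqref{Gclose},
\[
\int|G_k|=\ell^3\int_0^{35}|h|+\frac t2\int\Gamma+O(\varepsilon t).
\]
Since $d_k=8\rho_k^3\int|G_k|$ and $\|g_k\|^2=8\int g_k^2$, it follows from \eqref{Gamma} and \eqref{ell} that
\begin{equation}\label{dk}
(1-\gamma)d_k=\bigl(\tfrac34+O(\varepsilon)\bigr)t\|g_k\|^2.
\end{equation}
We apply \eqref{expand} with $v=\sigma g_k$. For $\sigma=t$ we have $\omega=1+O(\ell)$ and $\mu=O(t^2)$, so this step is accepted. A step is rejected whenever
\[
\tfrac12\sigma\|g_k\|^2\min\omega>(1-\gamma)d_k.
\]
This holds for $\sigma=2t$, where $\omega=1+O(\ell)$. It also holds for $4t\le\sigma\le\frac1{16}$, where $\omega\ge\frac12$. Hence $t_k=t$ and $\tau_k=t(1+O(\ell^2))$.

\emph{Step 3: the odd iterate.} Apply \eqref{incr} with $w=w_k$ and $v=\tau_kg_k$. Here $m=O(\ell\one+t)$, so that $\theta=t\nu+O(t\ell^2)$ and $q_{k+1}-q_k=t\Gamma'+O(t\ell\one+t\ell^2)$. Consequently
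\begin{equation}\label{onestep}
G_{k+1}=G_k+t\Gamma+O(t\ell^2),\qquad\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}=t\nu+O(t\ell^2).
\end{equation}
On $(0,34\ell]$ the function $G_{k+1}$ thus has the signs $+,-,+$, with zeros within $O(t)$ of $x_k$ and $y_k$. On $[34\ell,b_k]$ we have $G_{k+1}\ge ct\ell$.

On $(b_k,L)$, equations \eqref{Gamma}, \eqref{uprime} and \eqref{onestep} give
\[
u_{k+1}'=u_k'-t-t\nu f_*'+O(t\ell^2)=\tfrac t2\Gamma''+V_k+O(\varepsilon t)\le V_k .
\]
Let $Z(x):=\int_x^La_{k+1}(y)\bigl(\int_y^LV_k\bigr)\dee y\ge0$. Then $G_{k+1}-Z$ is concave on $[b_k,L]$ in the variable $\int_0^xa_{k+1}$, and it vanishes at $L$. It is positive at $b_k$, because \eqref{P2} gives
\[
Z(b_k)\le CT(\Lambda\ell^2)^2\le C\varepsilon t\ell .
\]
Therefore $G_{k+1}>0$ on $[34\ell,L)$, and $g_{k+1}=-\bar g+O(\ell\one+\ell^2)$. By \eqref{onestep}, the asymptotics of Step 2 for $\int|G_k|$ also hold for $\int|G_{k+1}|$. Hence \eqref{dk} holds for $k+1$ as well. We conclude that $t_{k+1}=t$ and $\tau_{k+1}=\tau_k+O(t^3)$.

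\emph{Step 4: the effect of two steps.} Outside a subset of $(0,34\ell)$ of measure $O(t)$, the function $g_k'+g_{k+1}'$ takes the values $2,-2,2,0$ on
\[
(0,x_k),\qquad(x_k,y_k),\qquad(y_k,b_k),\qquad(b_k,L)
\]
respectively. Let $S(x):=\int_x^L(g_k'+g_{k+1}')=O(\ell\one)$. From
\[
\int_0^xS=\int\min(x,y)\,(g_k'+g_{k+1}')(y)\,\dee y
\]
we calculate, up to errors $O(t\ell)$,
\begin{equation}\label{moments}
\int_0^xS=\begin{cases}
x_k(3x_k-4y_k+2b_k)=(63+O(\varepsilon))\ell^2,&x=x_k,\\
2x_k^2-y_k^2+2y_k(b_k-y_k)=(-9+O(\varepsilon))\ell^2,&x=y_k,\\
b_k^2-\beta_k^2-(b_k-x)_+^2,&x\ge34\ell.
\end{cases}
\end{equation}
In particular $\int S=O(\Lambda t)$.

Next, $g_k+g_{k+1}=\alpha-S$ for a constant $\alpha$. We have
\[
\int w_k(g_k+g_{k+1})=-\tau_k\int g_kg_{k+1}=O(t),\qquad\int w_kS=f_*(0)\int S+O(\ell^3).
\]
Hence $\alpha=O(\Lambda t)$, and
\[
v:=w_{k+2}-w_k=-\tau_kS+O(\Lambda t^2).
\]
Apply \eqref{incr} with this $v$. Since $|v|\le Ct\ell$ and $m=O(\ell\one+t)$, we find $\int|mv|=O(t\ell^3)$ and $\theta=O(\Lambda t^2)$. This proves \eqref{P1} for $k+2$ if $\Lambda$ is large. Integrating \eqref{incr} from $0$ and using $\Lambda\ell\le1$, we obtain
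\begin{equation}\label{twostep}
G_{k+2}(x)=G_k(x)-t\int_0^xS+O(t\ell^3),\qquad x\in I .
\end{equation}

\emph{Step 5: the motion of the zeros.} By \eqref{P1} for $k+2$, the derivative $q_{k+2}$ equals $(-1+O(\varepsilon))\ell$ between $x_k$ and $x_{k+2}$, and $(1+O(\varepsilon))\ell$ between $y_k$ and $y_{k+2}$. Combining \eqref{moments}, \eqref{twostep} and the mean value theorem gives
\[
x_{k+2}-x_k=(-63+O(\varepsilon))t\ell,\qquad y_{k+2}-y_k=(-9+O(\varepsilon))t\ell.
\]
Since $2(21\cdot63-33\cdot9)/36=57$, it follows that
\[
\beta_{k+2}-\beta_k=(57+O(\varepsilon))t\ell>0 .
\]
In particular $\xi_{k+2}>\xi_k>b_k$. Thus \eqref{P2} holds for $k+2$ with $V_{k+2}:=V_k+2\tau_k\mathbf 1_{(34\ell,b_k)}$.

It remains to prove \eqref{P3}. By \eqref{qsmall}, replacing $\eta_k,\xi_k$ by $\eta_{k+2},\xi_{k+2}$ changes $G_k$ by $O(t\ell^3)$. At these points $(b_k-x)_+^2\le4\Lambda^2\ell^4\le4\ell^3$. Hence \eqref{moments} and \eqref{twostep} give
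\begin{align*}
G_{k+2}(\eta_{k+2})&=G_k(\eta_k)+t(\beta_k+b_k)(\beta_k-b_k)+O(t\ell^3),\\
G_{k+2}(\xi_{k+2})&=G_k(\xi_k)+t(\beta_k+b_k)(\beta_k-b_k)+O(t\ell^3).
\end{align*}
For small $\ell$, we may replace the constant $c$ in \eqref{slope} by the smaller number $\beta_k+b_k$, which is at least $70\ell$. We obtain
\begin{align*}
G_{k+2}(\eta_{k+2})&\ge t(\beta_k+b_k)(\beta_k-\eta_k)-Ct\ell^3\ge(70\Lambda-C)t\ell^3,\\
G_{k+2}(\xi_{k+2})&\le t(\beta_k+b_k)(\beta_k-\xi_k)+Ct\ell^3\le-(70\Lambda-C)t\ell^3.
\end{align*}
As $C$ does not depend on $\Lambda$, this proves \eqref{P3} for large $\Lambda$. The bound on $d_j$ follows from \eqref{dk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a large $K$, choose $t=2^{-n}$ with $T/(4K)<t\le T/(2K)$. By Lemma \ref{lem:track} and \eqref{expand}, we have $E_j-E_{j+1}\le td_j\le Ct^2$ for $j<K$. Therefore $E_0-E_K\le CTt$. Since $E_0\asymp t$, this is at most $E_0/2$ when $\varepsilon$ is small. With $\Lambda$ and $\varepsilon$ now fixed, we have $t\asymp1/K$, and the result follows.
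\end{proof}

\section{The formation of corners}
\subsection{Generic smooth initial shapes}
The slow initial shapes above depend on $K$ and contain a prepared defect. We now show that the corners of the square are themselves an obstruction. Let $\mathcal F^\infty:=\mathcal F\cap C^\infty(\T)$ carry the $C^\infty$ topology. It is an open subset of a complete metric space, and hence a Baire space.

\begin{theorem}\label{thm:generic}
Let $p=\infty$. For all $f_0$ in a residual subset of $\mathcal F^\infty$, the following hold.

(i) Under either rule, every $f_k$ is smooth near each corner angle. In particular,
\[
\|f_k'-f_*'\|_\infty\ge\sqrt{\pi/2}\qquad\mbox{for all }k.
\]

(ii) Under rule (R2), $\sum_{k\ge1}(E_k/k)^{1/2}=\infty$. In particular, $E_k$ is not $O(k^{-1}(\log k)^{-a})$ for any $a>2$.
\end{theorem}

The proof uses perturbations of $f_0$ which leave the first $k$ steps exactly unchanged. We construct them with the help of the following lemma.

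\begin{lemma}\label{lem:indep}
If $f_0$ is a trigonometric polynomial of degree $n\ge3$, then the functions $\phi^af_0^bf_*^{-2i}$, with $a,b\in\mathbb N_0$ and $i\in\{0,1\}$, are linearly independent on every open interval.
\end{lemma}
\begin{proof}
On a subinterval, $f_*^{-2}$ is a multiple of $\cos^2\phi$ or $\sin^2\phi$; suppose the former, the other case being the same. A linear relation extends analytically to $\mathbb R$, where it is a polynomial in $\phi$ with periodic coefficients. Each coefficient must vanish. It has the form $P(f_0)+Q(f_0)\cos^2\phi$ with polynomials $P,Q$. Since $n\deg P\ne n\deg Q+2$, this forces $P=Q=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(i) Fix a corner angle $\phi_*$ and write $q_j=q(f_j)$, $G_j=G(f_j)$. If $G_j(\phi_*)\ne0$ for every $j$, then each $g_j$ is affine near $\phi_*$, and each $f_k$ is smooth there. It therefore suffices to show that the remaining $f_0$ form a meagre set.

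Fix $k\ge0$, $n\ge1$ and positive numbers $\sigma_0,\dots,\sigma_{k-1}$. Consider the iteration with prescribed steps, either $t_j=\sigma_j$ for all $j<k$ or $t_j=\sigma_jd_j$ for all $j<k$. Let $\mathcal A$ be the set of $f_0\in\mathcal F^\infty$ for which
\[
f_j\ge\tfrac1n\quad(j\le k),\qquad|G_j(\phi_*)|\ge\tfrac1n\quad(j<k),\qquad G_k(\phi_*)=0 .
\]
Countably many such sets cover the remaining $f_0$. We show that $\mathcal A$ is nowhere dense.

On positive functions, $G$ and $d$ depend continuously on $f$ in the maximum norm. By \eqref{dir} and dominated convergence, so does $g$ at every $f$ for which $G(f)$ has finitely many zeros. By induction on $j$, a point of the closure of $\mathcal A$ therefore belongs to $\mathcal A$, provided that each of its functions $G_j$, $j<k$, has finitely many zeros.

Suppose that $\mathcal A$ is dense in a non-empty open set $U$. Choose a trigonometric polynomial $f_0\in U$ of degree at least three. Inductively, $f_j-\rho_jf_0$ is piecewise affine, where $\rho_0=1$. Thus $q_j$ is analytic on each of finitely many closed intervals covering $\T$. By Lemma \ref{lem:indep} it vanishes identically on none of them, so $G_j$ has finitely many zeros. Hence $f_0\in\mathcal A$.

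Choose a small interval $I=[\phi_*-2\delta,\phi_*+2\delta]$ on which $G_j$ has no zero for $j<k$, and on which $G_k$ vanishes only at $\phi_*$. On $I$, the functions $g_j$ for $j<k$ and $f_j-\rho_jf_0$ for $j\le k$ are affine. Let $I_-$ and $I_+$ be the left and right open intervals of $I$ where $\delta<|\phi-\phi_*|<2\delta$. Consider the $24$ moments
\[
\mathcal M(f):=\Bigl(\int_I\phi^af^bf_*^{-2i}\Bigr)_{0\le a\le3,\ 1\le b\le3,\ 0\le i\le1}.
\]
By Lemma \ref{lem:indep}, the derivative of $\mathcal M$ at $f_0$ maps a $24$-dimensional subspace of $C_c^\infty(I_+)$ onto $\mathbb R^{24}$. By the same lemma, there is $\psi_-\in C_c^\infty(I_-)$ with
\[
\int\bigl(3f_k^2f_*^{-2}-\lambda(f_k)\bigr)\psi_->0.
\]
For small $s>0$, the implicit function theorem provides $\psi=s\psi_-+\psi_+$, with $\psi_+=O(s)$ in that subspace, such that $\mathcal M(f_0+\psi)=\mathcal M(f_0)$. In particular $\tilde f_0:=f_0+\psi$ has the prescribed area and lies in $U$.

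We claim that its iterates are $\tilde f_j=f_j+\rho_j\psi$ for $j\le k$. Suppose that this holds for some $j\le k$. The moment conditions give $\lambda(\tilde f_j)=\lambda(f_j)$. They also show that $\tilde q_j-q_j$, which is supported in $I_-\cup I_+$, has vanishing integral and first moment. Hence $\tilde q_j$ has a primitive $P_j$ with
\[
P_j=G_j\mbox{ outside }I,\qquad P_j=G_j+O(s)\mbox{ on }I,\qquad\int_I(P_j-G_j)=0 .
\]
If $j<k$ and $s$ is small, then $P_j$ has the same sign as $G_j$ everywhere. Thus $\tilde G_j=P_j$, $\tilde d_j=d_j$ and $\tilde g_j'=g_j'$. The moment conditions also give $\int\psi g_j=0$, so that $\tilde g_j=g_j$. The step and the rescaling factor are therefore unchanged, and the claim follows.

For $j=k$ we have $P_k=G_k+H$ on $[\phi_*-\delta,\phi_*+\delta]$, where
\[
H=\int_{I_-}(\tilde q_k-q_k)=\frac{s\rho_k}2\int\bigl(3f_k^2f_*^{-2}-\lambda(f_k)\bigr)\psi_-+O(s^2)>0 .
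\]
Since $G_k$ is bounded away from zero on $I_-\cup I_+$, for small $s$ we obtain
\[
\{P_k\ge H\}=\bigl(\{G_k\ge0\}\cap I\bigr)\cup\bigl(\{G_k\ge H\}\setminus I\bigr).
\]
Now $|\{G_k\ge0\}|=\pi$. Moreover $G_k$ changes sign at least twice, and hence at some point outside $I$. Therefore $|\{P_k\ge H\}|<\pi$, so that $H=P_k(\phi_*)$ is not the median of $P_k$. This means that $\tilde G_k(\phi_*)\ne0$.

On the other hand, $\tilde f_0$ lies in the closure of $\mathcal A$, and each $\tilde G_j$ with $j<k$ has finitely many zeros. Hence $\tilde f_0\in\mathcal A$, a contradiction. The lower bound in (i) is half the jump of $f_*'$.

(ii) Suppose first that $\sum t_k<\infty$. By \eqref{unscaled}, $f_k$ converges in $W^{1,\infty}(\T)$, and by (i) the limit is not $f_*$. Then $E_k$ is bounded away from zero and the assertion is clear. Otherwise, \eqref{length} and the monotonicity of $E_k$ give
\[
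\infty=\sum_{n\ge0}\ \sum_{2^n\le k<2^{n+1}}t_k\le C\sum_{n\ge0}(2^nE_{2^n})^{1/2}\le C\sum_{k\ge1}(E_k/k)^{1/2}.\qedhere
\]
\end{proof}

If $R$ exceeds the variation of $f_*'$, then mollification shows that $\mathcal K(R,\varepsilon)$ contains a non-empty open subset of $\mathcal F^\infty$. From a generic shape in this subset, and under (R2), the $H^1$ method has error $O(k^{-3/2})$, while the error of the $W^{1,\infty}$ method is not $O(k^{-a})$ for any $a>1$.

\subsection{Comments on the experiments}
These results do not contradict the computations in \cite{DHH22}, which use a fixed discretisation and at most $250$ iterations. The experiment with the data \eqref{data} also starts from the disc, which has the symmetries of the square. For such a start, $G_k$ vanishes at the corner angles for every $k$, so the method is able to place corners exactly there. Theorem \ref{thm:generic} shows that this is exceptional among smooth initial shapes.

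Our results have three limitations. Under (R1), the rate bound is a worst-case bound, and we have not proved slow convergence along a single infinite trajectory. We do not determine the rate for the particular run which starts from the disc. Finally, we treat only $F=0$. This suffices to rule out a general advantage of the Lipschitz method in convergence rate, but it leaves open the comparison for other data.

\section{Conclusion}
For the square problem of \cite{DHH22}, the $W^{1,\infty}$ method is slower than the $H^1$ method by a power of the iteration number, in the worst case and with the same Armijo rule. When the trial step is proportional to the norm of the derivative, it is also slower for generic smooth initial shapes near the square. Its directions have corners, but generically none of them lies at a corner angle of the optimal shape.

\end{document}
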